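# Noise turns random feedback into a pseudoinverse or a transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can learn from errors sent back through a fixed random matrix $B$, because its output weights $W$ adapt to $B$. What they adapt towards has remained unclear. If $W$ became the transpose of $B$, the network would be running backpropagation. If it became the pseudoinverse, the hidden units would be receiving Gauss–Newton signals. Noiseless learning generally produces neither. Here we prove that online learning from noisy data can produce either, in a linear network with one hidden layer. Under the standard rule, isotropic input noise drives $W$ to a multiple of the pseudoinverse of $B$. If the hidden layer is instead updated before the output layer reads its activity, isotropic label noise drives $W$ to a multiple of the transpose. These are special cases of explicit limits that hold for every full-rank target, feedback matrix and noise covariance. At learning rate $\eta$, the limits emerge after order $\eta^{-2}$ examples and persist for almost $\eta^{-3}$. The exponent 3 is sharp: beyond it the error diverges, however small the learning rate.

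---

Feedback alignment replaces the backpropagated signal $W^Te$ by $Be$, where $e$ is the output error and $B$ is fixed. Lillicrap, Cownden, Tweed and Akerman [1] introduced it and showed that $W$ changes so as to make $Be$ useful. They also saw in simulations that $Be$ comes closer to $W^+e$ than to $W^Te$, where $W^+$ is the pseudoinverse. They called $W^+e$ the *pseudobackprop* signal and identified it as a Gauss–Newton step for the hidden activities. They proved that $Be$ is parallel to it when the network is trained on a single example. Is there a mechanism that makes $W$ a pseudoinverse of $B$ on all error vectors at once? And what decides between pseudoinverse and transpose?

Later theory has concentrated on convergence and on partial alignment with the transpose. Convergence is known for various linear architectures [2–4] and for wide networks [5]. Weights started at zero equal $B^T$ times a history-dependent matrix [6]. The angle to $B^T$ can be bounded using regularization [5] or a special initialization [7], and it shrinks in experiments that pretrain on noise [8]. Transposes and pseudoinverses have also been obtained by making the feedback pathway plastic or recurrent [9–11]. To our knowledge, no previous result obtains either one from fixed feedback for general targets with several outputs.

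The mechanism we describe acts after the task has been learned. Let the network be $y=WAx$, with $d$ inputs and $n<d$ outputs. Let the desired output be $y^*=Tx+\xi$, where the noise $\xi$ has covariance $N$. With $e=y^*-y$, each example changes the weights by

$$\Delta A=\eta\,Be\,x^T,\qquad \Delta W=\eta\,e\,\big((A+\theta\,\Delta A)x\big)^T. \tag{1}$$

The standard rule is $\theta=0$. For $\theta=1$, the output synapses see the hidden activity just after it has been updated. All values of $\theta$ give the same averaged differential equations, so those equations cannot distinguish them.

Our analysis rests on three observations. *(i)* The conservation law of [1] is broken by finite steps, always in the same direction. Starting from zero weights,

$$AA^T-BW-W^TB^T=(1-2\theta)\sum\Delta A\,\Delta A^T. \tag{2}$$

Noise keeps the sum growing. *(ii)* Equation (2) leaves the skew-symmetric part of $BW$ undetermined. That part is moved by the area which the fluctuating hidden weights sweep out. *(iii)* This motion has a Lyapunov function. In coordinates where the noise is white, its rate of change contains an entropy production that vanishes only when $WB$ is symmetric.

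Together these determine the weights. After $k$ examples, put

$$c_k=|1-2\theta|\,d\,\eta^2k,\qquad H_N=(TT^TN^{-1})^{1/2},$$

taking the square root with positive eigenvalues. For small $\eta$, any fixed $\nu>0$, and $\eta^{-2}\ll k\le\eta^{-3+\nu}$, we prove that $WA\approx T$ and

$$W\approx\begin{cases}c_k^{-1/2}\,H_N\,B^+,&\theta<\tfrac12,\\[2pt] \tfrac12c_k\,N\,B^T,&\theta>\tfrac12\end{cases} \tag{3}$$

(Supplementary Proofs 1–3).

Consider first the standard rule. If the noise arises because the network sees an isotropically corrupted copy of its input, then $N$ is proportional to $TT^T$ (see Methods). In that case $H_N$ is a scalar, and feedback alignment becomes pseudobackprop on every error vector. If instead the labels carry isotropic noise, the network finds the polar decomposition $T=(TT^T)^{1/2}O$ of its target, with $W\propto(TT^T)^{1/2}B^+$ and $A\propto BO$.

For $\theta>\frac12$, equation (3) gives $Be\propto W^TN^{-1}e$. This is backpropagation for the Gaussian log-likelihood, and ordinary backpropagation when the noise is isotropic.

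The case $TT^T=N=I$ shows the whole passage. After $s/\eta^2$ examples, a singular value $\sigma$ of $B$ is paired with the singular value $\omega>0$ of $W$ that solves

$$2\sigma\omega^3+(1-2\theta)\,d\,s\,\sigma^2\omega^2=1. \tag{4}$$

Noiseless learning corresponds to $s=0$, where $\omega\propto\sigma^{-1/3}$. Noise then carries the exponent to $-1$ or to $+1$.

The same drift eventually destroys the solution. For every $\theta\ne\frac12$, every constant learning rate and every initialization, the error after a large number $k$ of examples is at least of order $\eta^3k$ in probability (Supplementary Proof 4). In particular, the standard rule has no steady state on this noisy task.

Slow motion along a manifold of solutions is a classical subject [12], and it is known to regularize stochastic gradient descent [13,14]. Noise and finite steps are also known to break the conservation laws of gradient descent [15,16]. We use these ideas, but two further difficulties arise here. Feedback alignment has unstable exact solutions, so we must show that the drift never reaches them. Also, the limit theorems of [12,14] cover $O(\eta^{-2})$ steps, whereas (3) extends to times at which the weights are polynomially large in $1/\eta$.

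Our results concern one linear hidden layer and white Gaussian inputs, and (3) assumes zero initial weights, as do the theorems of [1]. We make no claim about deeper or nonlinear networks.

## Methods Summary

The pairs $(x,\xi)$ are independent across steps, with $x\sim\mathcal N(0,I_d)$ independent of $\xi\sim\mathcal N(0,N)$ and $N$ positive definite. The target $T\in\mathbb R^{n\times d}$ and feedback $B\in\mathbb R^{n_h\times n}$ have rank $n$, and $d>n$. These objects and $\theta$ are fixed. Weights follow (1) and start at zero, except in Proof 4. All results are analytic.

**Input noise.** Suppose $y^*=T_0x_0$ with $x_0\sim\mathcal N(0,(1-\varsigma)I)$ and $0<\varsigma<1$. Let the network's input $x$ be $x_0$ plus independent $\mathcal N(0,\varsigma I)$ noise. Gaussian conditioning gives the model above with $T=(1-\varsigma)T_0$ and $N=\varsigma(1-\varsigma)T_0T_0^T$. Hence $H_N=\sqrt{(1-\varsigma)/\varsigma}\,I$.

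## Full Methods

**Coordinates.** Rule (1) is unchanged by the substitution

$$(T,W,B,e)\mapsto(N^{-1/2}T,\ N^{-1/2}W,\ BN^{1/2},\ N^{-1/2}e).$$

We therefore take $N=I$ in all proofs. After rotating the inputs, $T=[H\ \ 0]$ with $H=(TT^T)^{1/2}$.

From zero initial weights we have $A=Ba$ and $W=wB^T$ at all times. Split $n\times d$ matrices into their first $n$ and last $d-n$ columns, as in $a=[\alpha\ \ \beta]$ and $E=[E_1\ \ E_2]$. Define

$$P=B^TB,\quad Q=P^{-1},\quad V=WB=wP,\quad E=T-Va,\quad\kappa=(1-2\theta)d.$$

Then $W=VB^+$. One step sends the state $z=(a,w)$ to

$$z\oplus U:=(a+U,\ w+Ua^T+\theta UU^T),\qquad U=\eta(Ex+\xi)x^T. \tag{5}$$

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line.

**The noiseless endpoint.** The averaged equations $\dot a=E$, $\dot w=Ea^T$ decouple from zero initial weights into scalar equations of the kind solved in [3]. Take a singular value decomposition $P^{1/2}H=O_1\operatorname{diag}(\sigma_i)O_2^T$. Substitution shows that the solution is

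$$\beta=0,\quad\alpha=P^{-1/2}O_1\operatorname{diag}(y_i)O_2^T,\quad w=\tfrac12\alpha\alpha^T,\qquad\dot y_i=\sigma_i-\tfrac12y_i^3,\quad y_i(0)=0.$$

It converges exponentially to a point $z_*$. There $V\alpha=H$, and $V$ is a product of two positive definite matrices.

## References

1. T. Lillicrap, D. Cownden, D. Tweed, C. Akerman. Random feedback weights support learning in deep neural networks. arXiv:1411.0247.
2. P. Baldi, P. Sadowski, Z. Lu. Learning in the machine: random backpropagation and the deep learning channel. *Artificial Intelligence* (2018).
3. M. Girotti, I. Mitliagkas, G. Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815.
4. S. Garg, S. Vempala. How and when random feedback works: a case study of low-rank matrix factorization. arXiv:2111.08706.
5. G. Song, R. Xu, J. Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. arXiv:2106.06044.
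6. M. Refinetti, S. d'Ascoli, R. Ohana, S. Goldt. Align, then memorise: the dynamics of learning with feedback alignment. arXiv:2011.12428.
7. Z. Robertson, O. Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. arXiv:2306.01870.
8. J. Cheon, S. W. Lee, S.-B. Paik. Pretraining with random noise for fast and robust learning without weight transport. *NeurIPS* (2024).
9. M. Akrout et al. Deep learning without weight transport. arXiv:1904.05391.
10. A. Meulemans et al. A theoretical framework for target propagation. *NeurIPS* (2020).
11. W. Podlaski, C. Machens. Biological credit assignment through dynamic inversion of feedforward networks. arXiv:2007.05112.
12. G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* (1991).
13. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT* (2020).
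14. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR* (2022).
15. D. Kunin et al. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728.
16. L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS* (2024).
17. C. Kwon, P. Ao, D. Thouless. Structure of stochastic dynamics near fixed points. *PNAS* (2005).
18. C. Godrèche, J.-M. Luck. Characterising the nonequilibrium stationary states of Ornstein–Uhlenbeck processes. *J. Phys. A* (2019).
19. H. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press (1984).
20. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* (2001).

# Supplementary Information

## Introduction to analytic results.

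There are four results. The first determines the long-time behaviour of a deterministic flow on the set of exact solutions. The second shows that online learning follows this flow, with estimates that survive rescaling of the weights. The third combines them to prove (3). The fourth shows that the error diverges after order $\eta^{-3}$ steps.

## Proof #1: The slow flow selects the pseudoinverse or the transpose.

Call a matrix or linear operator *stable* if all its eigenvalues have positive real part. For a stable matrix $L$, let $\Sigma(L)$ be the positive definite solution of $L\Sigma+\Sigma L^T=I$, and put

$$K(L)=L\Sigma(L)-\tfrac12I.$$

This matrix is skew-symmetric, is unchanged by positive scaling of $L$, and vanishes for symmetric $L$. The factorization $L=(\frac12I+K)\Sigma^{-1}$ is known [17], and $2\langle L,K\rangle$ is the entropy production of the associated Ornstein–Uhlenbeck process [18].

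**Lemma 1.** *For stable $L$,*

$$L-L^T=K\Sigma^{-1}+\Sigma^{-1}K,\qquad \operatorname{tr}(L\Sigma L^T)-\tfrac12\operatorname{tr}L=\langle L,K\rangle\ge\frac{|L-L^T|^2}{8\operatorname{tr}L}. \tag{6}$$

*Proof.* Both equalities follow from $L\Sigma=\frac12I+K$. So do $\operatorname{tr}\Sigma^{-1}=2\operatorname{tr}L$ and $\langle L,K\rangle=|K\Sigma^{-1/2}|^2$. Hence $|L-L^T|^2\le4\|\Sigma^{-1}\|\,|K\Sigma^{-1/2}|^2\le8\operatorname{tr}L\,\langle L,K\rangle$. ∎

Let $\mathcal S$ be the set of states with $\beta=0$, $V\alpha=H$ and $V$ stable. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\alpha^TP\alpha$. The *slow flow*, which we derive in Proof #2, is

$$\dot\alpha=u,\qquad\dot w=u\alpha^T-D,\qquad\text{where}\quad Vu+u\,\alpha^TP\alpha=DP\alpha, \tag{7}$$

$$D=\frac\kappa2I+\sum_{j=1}^nK(V+\lambda_jI)+(d-n)K(V). \tag{8}$$

The equation for $u$ has a unique solution, and it says exactly that $V\alpha$ stays constant. Formula (16) below shows that $D$ is smooth.

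**Theorem 1.** *The slow flow started at $z_*$ exists in $\mathcal S$ for all times $s\ge0$. As $s\to\infty$:*

1. *If $\kappa>0$, then $\alpha/\sqrt{\kappa s}\to I$ and $\sqrt{\kappa s}\,V\to H$.*
2. *If $\kappa<0$, then $\alpha\to0$ and $w/s\to\frac12|\kappa|I$.*
3. *If $\kappa=0$, then $V$ converges to the unique symmetric positive definite solution of $VQ+QV=V^{-1}H^2V^{-1}$.*

No commutation between $P$ and $H$ is assumed. The third case corresponds to the midpoint rule $\theta=\frac12$, a noiseless version of which appears in [3].

*Proof.* Since $D+D^T=\kappa I$, equation (7) gives

$$\alpha\alpha^T-w-w^T=\kappa sI. \tag{9}$$

Consider $J=2\langle H,\alpha\rangle-|W|^2$. Using $|W|^2=\operatorname{tr}(wPw^T)$, we find

$$\dot J=2\langle H-V\alpha,u\rangle+2\langle V,D\rangle=2\langle V,D\rangle.$$

Because $K$ is skew, $\langle V,K(V+\lambda I)\rangle=\langle V+\lambda I,K(V+\lambda I)\rangle\ge0$. Lemma 1 therefore gives

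$$\dot J\ \ge\ \kappa\operatorname{tr}V+2(d-n)\langle V,K(V)\rangle\ \ge\ \kappa\operatorname{tr}V+(d-n)\frac{|V-V^T|^2}{4\operatorname{tr}V}. \tag{10}$$

When $\kappa\le0$, a bounded trajectory stays in a compact subset of $\mathcal S$. Indeed, $\alpha^{-1}=H^{-1}V$ is then bounded, so (9) gives $w+w^T\succeq cI$, and $V$ is similar to $P^{1/2}wP^{1/2}$.

**The case $\kappa<0$.** By (9), $\|w^{-1}\|\le2/(|\kappa|s)$. Thus $\alpha=Qw^{-1}H$ is bounded and is $O(1/s)$. Integrating (10) and using $\operatorname{tr}V\le|W||B|$,

$$|W(s)|^2\le y(s):=C+|\kappa||B|\int_0^s|W|.$$

Since $\dot y\le|\kappa||B|\sqrt y$, we obtain $|W|\le\sqrt C+\frac12|\kappa||B|s$. The solution is therefore global. Equation (9) also gives $\langle W,B^T\rangle=\operatorname{tr}(wP)\ge\frac12|\kappa||B|^2s$. Hence

$$\big|W-\tfrac12|\kappa|sB^T\big|^2\le|W|^2-\tfrac14\kappa^2|B|^2s^2=O(s),$$

which proves claim 2.

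**Bounds for $\kappa\ge0$.** Now $J$ is nondecreasing, so $|w|^2\le C(1+|\alpha|)$. The trace of (9) then gives

$$|\alpha|\le C(1+\kappa s)^{1/2},\qquad|w|\le C(1+\kappa s)^{1/4}. \tag{11}$$

**The case $\kappa=0$.** The trajectory stays in a compact subset of $\mathcal S$. By (10), $|V-V^T|^2$ is integrable. Its derivative is bounded, so it tends to zero. Every limit point of $V$ is thus symmetric positive definite, and by (9) it solves the stated equation. That equation characterizes the critical points of the strictly convex function $\operatorname{tr}(VQV)+\operatorname{tr}(HV^{-1}H)$ on positive definite matrices. Its solution is therefore unique, which proves claim 3.

**The case $\kappa>0$.** Here (9) no longer forces $V$ to be stable. We first show that the boundary of the stable set repels the flow.

**Lemma 2.** *For $\kappa>0$ the solution does not leave $\mathcal S$ in finite time.*

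Suppose that its maximal interval is $[0,s_1)$ with $s_1<\infty$. By (11), $\alpha$, $V$ and $J$ are bounded there. So are $\alpha^{-1}=H^{-1}V$ and $V^{-1}=\alpha H^{-1}$. Hence $\lambda_j\ge c$, and the matrices $V+\lambda_jI$ stay in a compact set of stable matrices. Put $\Sigma=\Sigma(V)$, $Z=u\alpha^{-1}$ and $G=\alpha\alpha^T$. Then

$$\dot V=-VZ,\qquad VZQ+ZG=D=(d-n)V\Sigma+O(1). \tag{12}$$

The map $Z\mapsto VZQ+ZG$ has a uniformly bounded inverse, because $GP$ has eigenvalues $\lambda_j\ge c$.

By (6) and (10), $\int_0^{s_1}\operatorname{tr}(V\Sigma V^T)<\infty$. Therefore $\int_0^{s_1}\operatorname{tr}\Sigma<\infty$, and (12) gives $\int_0^{s_1}|\dot V|<\infty$. So $V\to V_1$ and $G\to G_1\succ0$. The matrix $V_1$ is invertible, and by maximality it is not stable. It therefore has nonzero purely imaginary eigenvalues.

It follows that $\operatorname{tr}\Sigma\to\infty$. Otherwise a limit point of $\Sigma$ would solve $V_1\Sigma+\Sigma V_1^T=I$, which is contradicted by testing against a left eigenvector with imaginary eigenvalue.

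For $s$ near $s_1$, let $\mathcal R(s)$ be the spectral projection of $V$ for those eigenvalues that approach the imaginary axis, and let $m(s)=\operatorname{tr}(\mathcal RV)$. Then

$$m>0,\qquad m\to0,\qquad\dot m=\operatorname{tr}(\mathcal R\dot V)=-\operatorname{tr}(\mathcal RVZ).$$

We obtain a contradiction by showing that $\dot m>0$ near $s_1$.

Take any sequence $s\to s_1$ along which $\Sigma/\operatorname{tr}\Sigma$ converges, say to $\bar\Sigma$. Then $\bar\Sigma\succeq0$ is nonzero and $V_1\bar\Sigma+\bar\Sigma V_1^T=0$. Write $\bar\Sigma=\Gamma\Gamma^T$ with $\Gamma$ of full column rank. The last equation implies $V_1\Gamma=\Gamma\Omega$ with $\Omega$ skew. Diagonalizing $\Omega$ unitarily gives

$$\bar\Sigma=\sum_ly_ly_l^*,\qquad V_1y_l=i\omega_ly_l,\qquad y_l\ne0,\quad\omega_l\in\mathbb R\setminus\{0\}.$$

Solving the limit of (12) term by term,

$$\frac{Z}{\operatorname{tr}\Sigma}\to(d-n)\sum_li\omega_l\,y_ly_l^*(G_1+i\omega_lQ)^{-1}.$$

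The limit of $\mathcal R$ fixes each $y_l$, so

$$\frac{\dot m}{\operatorname{tr}\Sigma}\to(d-n)\sum_l\omega_l^2\operatorname{Re}\big[y_l^*(G_1+i\omega_lQ)^{-1}y_l\big].$$

Writing $y_l=(G_1+i\omega_lQ)\zeta_l$ shows that each real part equals $\zeta_l^*G_1\zeta_l>0$. Every sequence $s\to s_1$ has such a subsequence, so $\dot m>0$ near $s_1$. This proves Lemma 2.

It remains to identify the limit. By (9) and (11), $\alpha\alpha^T=\kappa sI+O(s^{1/4})$. Thus $V=H\alpha^{-1}$ and $w$ are $O(s^{-1/2})$. Put

$$\tilde\alpha=\frac{\alpha}{\sqrt{\kappa s}},\qquad\tilde V=\sqrt{\kappa s}\,V,\qquad j=\frac{J}{2\sqrt{\kappa s}}.$$

Using (9) again, the following hold up to errors $O(s^{-3/2})$:

$$\tilde\alpha\tilde\alpha^T=I,\qquad\tilde V=H\tilde\alpha^T,\qquad j=\operatorname{tr}\tilde V.$$

Inequality (10) becomes

$$s\frac{dj}{ds}\ge\frac{\operatorname{tr}\tilde V-j}{2}+\frac{d-n}{8\kappa}\,\frac{|\tilde V-\tilde V^T|^2}{\operatorname{tr}\tilde V}\ge c|\tilde V-\tilde V^T|^2-Cs^{-3/2}.$$

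Since $j$ is bounded, it converges, and $\int^\infty|\tilde V-\tilde V^T|^2\,ds/s<\infty$. Along some sequence, $\tilde V$ therefore converges to a symmetric matrix. That matrix has square $H^2$, and its eigenvalues are nonnegative by Lemma 2. It must equal $H$, so $j\to\operatorname{tr}H$.

Every limit point $O$ of $\tilde\alpha$ is orthogonal and satisfies

$$|H^{1/2}(O-I)|^2=2\operatorname{tr}H-2\operatorname{tr}(HO^T)=0.$$

Hence $\tilde\alpha\to I$ and $\tilde V\to H$. ∎

If $H=I$, the flow stays diagonal in an eigenbasis of $P$, and all the $K$ terms vanish. Equation (4) is then (9) combined with $V\alpha=I$.

## Proof #2: Online learning follows the slow flow at every scale.

*Rescaling by $R\ge1$* means replacing $(a,w)$ by $(a/R,w/R^2)$. It turns (5) into the chain

$$z_{k+1}=z_k\oplus U,\qquad U=\gamma(Ex+\xi)x^T,\qquad E=T-Va/\varepsilon, \tag{13}$$

with $\gamma=\eta/R$ and $\varepsilon=R^{-3}$. We need estimates that are uniform as $\varepsilon\to0$.

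Define operators on the two column blocks, and corresponding gains, by

$$\mathcal M_1U_1=VU_1+U_1\alpha^TP\alpha,\quad g_1=\frac1\varepsilon,\qquad(\mathcal M_2,g_2)=\begin{cases}(H\alpha^{-1},\,1),&\kappa\ge0,\\(V,\,1/\varepsilon),&\kappa<0.\end{cases}$$

Here $\mathcal M_2$ acts by left multiplication. Call $z$ *regular* if both operators are defined and stable. At regular states put

$$\delta_1=\mathcal M_1^{-1}(\varepsilon H-V\alpha),\qquad\delta_2=-\beta,\qquad v_i=g_i\delta_i.$$

The matrix $\delta=[\delta_1\ \ \delta_2]$ is a smooth function of $(z,\varepsilon)$, including at $\varepsilon=0$.

We have $E_1=\mathcal M_1v_1$. If $\kappa<0$ then $E_2=\mathcal M_2v_2$, and otherwise $E_2=\mathcal M_2v_2-E_1\alpha^{-1}\delta_2$. So on compact sets of regular states, uniformly in $\varepsilon$,

$$|\delta|\le|v|,\qquad|E|\le C|v|,\qquad E_i=\mathcal M_iv_i+O(|v||\delta|). \tag{14}$$

A step changes $V\alpha$ by $\mathcal M_1U_1+U_2\beta^TP\alpha+O(|U|^2)$. Hence

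$$\delta(z\oplus U)=\delta-U+\Lambda_zU+O(|U|^2), \tag{15}$$

where $\Lambda_z$ is a linear map of norm $O(|\delta|)$.

To describe the drift, let $\delta'$ be the derivative of $\delta$ in $z$, and define

$$X_zU=(U,Ua^T),\qquad\mathsf p_z=I+X_z\delta'(z),\qquad Y_zM=\mathsf p_z(0,M).$$

Define also the matrix-valued quadratic form

$$q_z(U)=\sum_{i=1}^2\int_0^\infty\big(e^{-t\mathcal M_i}U_i\big)\big(\mathcal M_ie^{-t\mathcal M_i}U_i\big)^T\,dt.$$

The entries of $\xi x^T$ are uncorrelated with unit variance. In an eigenbasis of $\alpha^TP\alpha$, the operator $\mathcal M_1$ acts on the $j$th column as $V+\lambda_jI$. A column acted on by a matrix $L$ contributes $\Sigma(L)L^T=\frac12I-K(L)$ to $\mathbb E\,q_z(\xi x^T)$. Therefore

$$D:=(1-\theta)dI-\mathbb E\,q_z(\xi x^T)=\frac\kappa2I+\sum_jK(V+\lambda_jI)+(d-n)K(\mathcal M_2). \tag{16}$$

Set $F_\varepsilon(z)=-Y_zD$. This field is smooth in $(z,\varepsilon)$ and, by (15), tangent to $\{\delta=0\}$. On that set $\delta'(z)(0,M)=[-\mathcal M_1^{-1}(MP\alpha)\ \ 0]$. So there $\dot z=F_\varepsilon(z)$ is equation (7) with $D$ given by (16). For $\varepsilon=1$ it is the slow flow.

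**Theorem 2.** *Fix a compact set $\mathcal C$ of regular states and numbers $S,b>0$. There are $C,\rho_0,r_0>0$ with the following property. Let $\bar z:[0,S]\to\mathcal C$ solve $\dot{\bar z}=F_{\bar\varepsilon}(\bar z)$ for some $\bar\varepsilon\in[0,1]$. Let $0<r\le r_0$, and suppose that the chain (13), with $\varepsilon\in(0,1]$, satisfies*

$$r^b\le\gamma\le\varepsilon r^3,\qquad|v(z_0)|\le r,\qquad\Delta_0:=|z_0-\bar z(0)|+|\varepsilon-\bar\varepsilon|\le\rho_0.$$

*Then with probability at least $1-Cr^{1/2}$, for all $k\le k_*:=\lfloor S/\gamma^2\rfloor$,*

$$|z_k-\bar z(\gamma^2k)|\le C(\Delta_0+r^{1/4}),\qquad|v(z_k)|\le r^{3/4},\qquad|v(z_{k_*})|\le r^{10/9}.$$

The last bound improves on the initial hypothesis for $v$. This is what allows the theorem to be applied repeatedly.

*Proof.* Choose $\rho>0$ so that the closed $\rho$-neighbourhood $\mathcal C'$ of $\mathcal C$ is regular. Let $\tau$ be the first $k\le k_*$ at which $|z_k-\bar z(\gamma^2k)|>\rho$ or $|v(z_k)|>r^{3/4}$, with $\tau=\infty$ if there is none.

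To allow for large Gaussian steps, take a smooth cutoff $0\le\chi\le1$ that equals 1 near $\mathcal C'$ and has compact support in the regular set. Replace $\delta$ by $\chi\delta$, also in the definitions of $v$ and $\tau$. If $\phi$ is smooth with compact support, the derivatives of $U\mapsto\phi(z\oplus U)$ are bounded uniformly for $z\in\mathcal C'$. Thus (15) and the Taylor remainder bounds below hold for all $U$.

Write $\mathbb E_k$ for expectation given the first $k$ examples. For $k<\tau$ we have $\mathbb E_kU=\gamma E$ and $\mathbb E_k|U|^p=O(\gamma^p)$ for every $p$.

**Lemma 3.** *We have $\mathbb E\sum_{k<\tau\wedge k_*}\gamma|\delta(z_k)|^2\le C$. Outside an event of probability $O(r)$, $|v(z_k)|\le r^{3/4}$ for all $k\le\tau\wedge k_*$, and $|v(z_{k_*})|\le r^{10/9}$ if $k_*\le\tau$.*

Let $\mathcal G_i$ be the positive definite operator that solves $\mathcal M_i^*\mathcal G_i+\mathcal G_i\mathcal M_i=I$. Extend it to all states as $\chi\mathcal G_i+(1-\chi)I$, and put $\phi_i=\langle\delta_i,\mathcal G_i\delta_i\rangle\asymp|\delta_i|^2$. For $k<\tau$, equations (14) and (15) give

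$$\mathbb E_k\Delta\delta_i=-\gamma g_i\mathcal M_i\delta_i+O(\gamma|v||\delta|+\gamma^2),\qquad\mathbb E_k\Delta\mathcal G_i=O(\gamma|v|+\gamma^2).$$

Both increments are $O(|U|)$. Consequently

$$\mathbb E_k\Delta\phi_i=-\gamma g_i|\delta_i|^2+O(\gamma|v||\delta||\delta_i|+\gamma^2),\qquad\mathbb E_k|\Delta\phi_i|^m\le C_m\gamma^m(|\delta_i|+\gamma)^m.$$

For small $r$, the drift of $\phi_1+\phi_2$ is at most $-\frac12\gamma|\delta|^2+C\gamma^2$. Summing over $k$ proves the first claim.

Now fix $i$, and put $f=g_i^2\phi_i\asymp|v_i|^2$, $\mu=\gamma g_i$ and $r_1=r^{9/4}$. Then $\gamma\le\mu\le r^3\le r_1$, and

$$\mathbb E_k\Delta f\le-c\mu f+C\mu r_1,\qquad\mathbb E_k|\Delta f|^m\le C_m\mu\big(f^{m/2}r_1^{m/2}+r_1^m\big)\quad(m\ge2).$$

For any integer $p\ge1$, the binomial theorem and Young's inequality give $\mathbb E_kf_{k+1}^p\le(1-c_p\mu)f_k^p+C_p\mu r_1^p$ on $\{k<\tau\}$. Therefore

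$$\mathbb E\big[f_k^p\mathbf 1_{k\le\tau}\big]\le C_p\big(e^{-c_p\gamma k}r^{2p}+r^{9p/4}\big).$$

By Markov's inequality, the event that $k\le\tau$ and $|v(z_k)|>r^{3/4}$ has probability $O(r^{p/2})$. At $k=k_*$ the exponential is smaller than any power of $r$, so the event that $k_*\le\tau$ and $|v(z_{k_*})|>r^{10/9}$ has probability $O(r^{p/36})$. Since $k_*\le Sr^{-2b}$, a union bound with $p$ large proves Lemma 3.

The next lemma uses the perturbed test function method [19].

**Lemma 4.** *There is a smooth map $\Psi$ with $|\Psi(z)-z|\le C|\delta(z)|$ everywhere such that, for $k<\tau$,*

$$\mathbb E_k\Delta\Psi=\gamma^2F_\varepsilon(z_k)+O\big(\gamma|v||\delta|^2+\gamma^2|v|+\gamma^3\big),\qquad\mathbb E_k|\Delta\Psi|^2=O(\gamma^2|\delta|^2+\gamma^4).$$

Define

$$\Pi(z)=z+X_z\delta,\qquad\Psi(z)=\Pi(\Pi(z))+\chi\,Y_zq_z(\delta).$$

Then $\Psi(z)-z$ has compact support and is $O(|\delta|)$. Let $z\in\mathcal C'$, $|U|\le1$, $\delta_+=\delta(z\oplus U)$ and $\varrho=|\delta|+|U|$. Direct substitution gives

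$$\Pi(z\oplus U)-\Pi(z)=X_z(U+\delta_+-\delta)+(0,\ \theta UU^T+\delta_+U^T).$$

By (15), both terms are $O(|U|\varrho)$, and $\mathsf p_zX_z=O(|\delta|)$. On the segment from $\Pi(z)$ to $\Pi(z\oplus U)$, the derivative of $\Pi$ is $\mathsf p_z+O(\varrho)$. So the increment of $\Pi\circ\Pi$ is

$$Y_z\big[\delta U^T+(\theta-1)UU^T\big]+O(|U|\varrho^2).$$

The increment of the second term of $\Psi$ is $Y_z[q_z(\delta-U)-q_z(\delta)]+O(|U|\varrho^2)$. Adding them, and writing $q_z'$ for the derivative of the quadratic form,

$$\Delta\Psi=Y_z\big[\delta U^T-q_z'(\delta)U\big]+Y_z\big[(\theta-1)UU^T+q_z(U)\big]+O(|U|\varrho^2). \tag{17}$$

Compare this with the Taylor expansion $\Delta\Psi=\ell_1(U)+\ell_2(U)+O(|U|^3)$ into linear and quadratic parts. Letting $U\to0$ shows that $\ell_1$ differs from the first term of (17) by $O(|\delta|^2|U|)$. Taking $|U|=|\delta|$, or $U\to0$ if $\delta=0$, and using homogeneity shows that $\ell_2$ differs from the second term by $O(|\delta||U|^2)$.

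Let $q_i$ be the $i$th summand of $q_z$. Differentiating $q_i(e^{-t\mathcal M_i}\delta_i)$ at $t=0$ gives

$$q_i'(\delta_i)\,\mathcal M_i\delta_i=\delta_i(\mathcal M_i\delta_i)^T.$$

So the first term of (17) vanishes when $U_i=g_i\mathcal M_i\delta_i$, whatever the gains. By (14), $\mathbb E_k\ell_1(U)=\gamma\ell_1(E)=O(\gamma|v||\delta|^2)$. By (16), $\mathbb E_k\ell_2(U)=\gamma^2F_\varepsilon(z)+O(\gamma^2|v|)$. The second-moment bound follows from $\|\ell_1\|=O(|\delta|)$. This proves Lemma 4.

For $k\le\tau\wedge k_*$, write

$$\Psi(z_k)-\Psi(z_0)=\gamma^2\sum_{l<k}F_\varepsilon(z_l)+\mathcal E_k.$$

The remainder $\mathcal E_k$ consists of drift errors and a martingale. By Lemmas 3 and 4, the drift errors have expected total size $O(r^{3/4})$, and the martingale has variance $O(r^{3/2})$. Doob's and Markov's inequalities give $\max_k|\mathcal E_k|\le r^{1/4}$ with probability $1-O(r^{1/2})$.

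On the event of Lemma 3 we also have $|\Psi(z_k)-z_k|\le Cr^{3/4}$, including at $k=\tau\wedge k_*$. The field $F$ is Lipschitz on $\mathcal C'\times[0,1]$. The discrete Gronwall inequality now gives

$$|z_k-\bar z(\gamma^2k)|\le C(\Delta_0+r^{1/4})\qquad(k\le\tau\wedge k_*).$$

For small $\rho_0$ and $r_0$ this is less than $\rho$. Neither stopping condition is then met, so $\tau=\infty$ and the theorem follows. ∎

## Proof #3: The limits persist for almost $\eta^{-3}$ steps.

We can now state the main result, for general $N$. Recall that $c_k=|1-2\theta|d\eta^2k$ and $H_N=(TT^TN^{-1})^{1/2}$.

**Theorem 3.** *Fix $\theta\ne\frac12$ and $\nu\in(0,1)$. Let $k=k(\eta)$ satisfy $\eta^2k\to\infty$ and $k\le\eta^{-3+\nu}$. As $\eta\to0$, we have $W_kA_k\to T$ in probability. Moreover, in probability,*

$$\sqrt{c_k}\,W_k\to H_NB^+,\qquad A_k/\sqrt{c_k}\to BH_N^{-1}T\qquad\text{if }\theta<\tfrac12,$$

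$$W_k/c_k\to\tfrac12NB^T,\qquad c_kA_k\to2(B^+)^TN^{-1}T\qquad\text{if }\theta>\tfrac12.$$

The pseudoinverse is continuous at full-rank matrices. So for $\theta<\frac12$, the angle between $Be$ and $W_k^+e$ tends to zero uniformly in $e\ne0$ if and only if $N\propto TT^T$. For $\theta>\frac12$, the angle between $Be$ and $W_k^TN^{-1}e$ always tends to zero uniformly.

*Proof.* Take $N=I$. We follow the chain to $z_*$, then along the slow flow, and then through blocks of geometrically increasing length.

**Reaching the slow flow.** Let $L_0$ be a Lipschitz constant for the averaged field $(E,Ea^T)$ on a bounded convex set containing the unit neighbourhood of its trajectory from zero. Put $t_0=\log(1/\eta)/(6L_0)$ and $k_0=\lfloor t_0/\eta\rfloor$. Stop the chain if it leaves this set.

Up to step $k_0$, the martingale part has maximum $O(\sqrt{\eta t_0})$ in $L^2$, and the accumulated discretization error is $O(\eta t_0)$. With probability tending to one, both are below $\eta^{1/3}$. Gronwall's inequality then keeps the chain within $C\eta^{1/6}$ of the averaged trajectory, so it is not stopped. That trajectory converges exponentially, and hence $|z_{k_0}-z_*|\le C\eta^{\iota_0}$ for some $\iota_0>0$.

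Choose $0<\iota<\min(\iota_0,\nu/3)$, and set $r=\eta^\iota$ and $b=2/\iota$. For any fixed $S>1$, Theorem 2 applies with $\varepsilon=\bar\varepsilon=1$ and $\gamma=\eta$. At step $k_1=k_0+\lfloor S/\eta^2\rfloor$, with probability tending to one, the chain is within $o(1)$ of the slow flow at time $S$, and $|v|\le r^{10/9}$.

This part also holds for $\theta=\frac12$. Claim 3 of Theorem 1 therefore describes that rule in the limit $\eta\to0$ followed by $S\to\infty$.

Let $\hat z_k$ be $z_k$ rescaled by $R=\eta\sqrt k$. Define a linear subspace $\mathcal P$ and a point $z_\infty\in\mathcal P$ by

$$\mathcal P=\{\beta=0,\ w=0\},\quad z_\infty=([\sqrt\kappa I\ \ 0],\,0)\qquad(\kappa>0),$$

$$\mathcal P=\{a=0\},\quad z_\infty=(0,\,\tfrac12|\kappa|I)\qquad(\kappa<0).$$

The point $z_\infty$ is regular, and for $\varepsilon=0$ the set $\{\delta=0\}$ is the regular part of $\mathcal P$. By Theorem 1, $\hat z_{k_1}$ is as close to $z_\infty$ as we wish if $S$ is large and then $\eta$ is small.

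**Lemma 5.** *On $\mathcal P$, let $\mathcal T$ be the map that follows $F_0$ from time $1$ to time $4$ and then rescales by $2$. It fixes $z_\infty$ and is a contraction near $z_\infty$ in a suitable norm.*

For $\kappa>0$, the flow of $F_0$ on $\mathcal P$ is

$$\dot\alpha\alpha^T=\tfrac\kappa2I+(d-n)K(H\alpha^{-1}).$$

Write $\alpha=\sqrt{\kappa s}\,(I+M)$. The equation for $M$ is autonomous in $\log s$ and has an equilibrium at zero. Its linearization is

$$\kappa\big(M_{\rm sym}+s\dot M\big)=(d-n)\hat K.$$

Here $\hat K$ is skew, and by (6) it solves $2(\hat KH+H\hat K)=M^TH-HM$. For skew $M$ this gives $\hat K=-M/2$. The linearization is thus block triangular with respect to the symmetric and skew parts, with eigenvalues $-1$ and $-(d-n)/(2\kappa)$.

For $\kappa<0$, the flow is $\dot w=\frac12|\kappa|I-d\,K(wP)$. Writing $w=|\kappa|s(\frac12I+M)$ gives

$$s\dot M=-M-\frac d{|\kappa|}K\big((\tfrac12I+M)P\big).$$

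For skew $M$ we have $\Sigma((\frac12I+M)P)=Q$, so $K((\frac12I+M)P)=M$. The linearization is again block triangular, with eigenvalues $-1$ and $-1-d/|\kappa|$.

In both cases $\mathcal T$ is the time-$\log4$ map of the equation for $M$. Its derivative at the fixed point has spectral radius below one, which proves Lemma 5.

**Iterating.** Put $k_m=4^{m-1}k_1$, and consider those $m$ with $k_m\le\eta^{-3+\nu}$. On the block $[k_m,k_{m+1}]$, rescale by $R_m=\eta\sqrt{k_m}$. Then $\gamma_m=k_m^{-1/2}$ and $\varepsilon_m=R_m^{-3}$. The block has exactly $3/\gamma_m^2$ steps, and

$$\gamma_m\ge r^b,\qquad\gamma_m/\varepsilon_m=\eta^3k_m\le\eta^\nu\le r^3.$$

Let $\pi$ be the coordinate projection onto $\mathcal P$. Let $\Delta_m$ be the distance from $\pi\hat z_{k_m}$ to $z_\infty$, in the norm of Lemma 5. Suppose that $\hat z_{k_m}$ lies in a fixed small neighbourhood of $z_\infty$ and has $|v|\le r$. Then

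$$|\hat z_{k_m}-\pi\hat z_{k_m}|\le C(\varepsilon_m+r). \tag{18}$$

For $\kappa>0$ this follows from $w=\varepsilon(H-E_1)\alpha^{-1}Q$ and $|\beta|\le|v|$. For $\kappa<0$ it follows from $a=\varepsilon V^{-1}(T-E)$.

Apply Theorem 2 over a time interval of length 3, with $\bar\varepsilon=0$ and $\bar z(0)=\pi\hat z_{k_m}$. With conditional probability at least $1-Cr^{1/2}$,

$$\Delta_{m+1}\le(1-c)\Delta_m+C(\varepsilon_m+r^{1/4}),$$

and throughout the block

$$|\hat z_k-z_\infty|\le C(\Delta_m+\varepsilon_m+r^{1/4}),\qquad|T-W_kA_k|\le Cr^{3/4}.$$

These constants do not depend on $m$, $S$ or $\eta$.

Rescaling by $R$ leaves $E$ unchanged and multiplies $|v|$ by at most $R^2$. For small $\eta$, the terminal bound $r^{10/9}$ therefore restores the hypothesis $|v|\le r$ at the start of each block, including the first. If $S$ is large, induction keeps every $\hat z_{k_m}$ in the chosen neighbourhood. It gives

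$$\sup_{k_1\le k\le\eta^{-3+\nu}}|\hat z_k-z_\infty|\le C(\Delta_1+\varepsilon_1+r^{1/4}).$$

There are $O(\log(1/\eta))$ blocks, so the total probability of failure tends to zero. Letting $\eta\to0$ and then $S\to\infty$ shows that $\hat z_{k(\eta)}\to z_\infty$ and $E\to0$ in probability.

For $\kappa>0$ this says that $a/\sqrt{c_k}\to[I\ \ 0]=H^{-1}T$. It follows that $\sqrt{c_k}\,V=(H-E_1)(\alpha/\sqrt{c_k})^{-1}\to H$.

For $\kappa<0$ it says that $w/c_k\to\frac12I$. It follows that $c_ka=c_kV^{-1}(T-E)\to2QT$.

Finally, use $A=Ba$ and $W=VB^+=wB^T$, and undo the substitution in the Full Methods. The stated limits follow from

$$(BN^{1/2})^+=N^{-1/2}B^+,\qquad H_N=N^{1/2}\big(N^{-1/2}TT^TN^{-1/2}\big)^{1/2}N^{-1/2}.\qquad∎$$

## Proof #4: Every constant learning rate eventually fails.

We use the Carbery–Wright inequality [20]. It states that a nonzero real polynomial $p$ of degree at most $m$ in a standard Gaussian vector satisfies

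$$\Pr\big(|p|\le t\,(\mathbb Ep^2)^{1/2}\big)\le C_m\,t^{1/m}\qquad(t>0).$$

**Theorem 4.** *Let $\theta\ne\frac12$, and fix any initial weights $A_0,W_0$. There is a constant $C$ such that, for all $\eta>0$, $t>0$ and $k\ge C\eta^{-2}$,*

$$\Pr\big(|T-W_{k+1}A_{k+1}|\le t\,\eta^3k\big)\le Ct^{1/6}+e^{-k/8}.$$

For fixed $\eta$, the error therefore tends to infinity in probability. It also does so when $\eta\to0$ with $\eta^3k\to\infty$, so the exponent 3 in Theorem 3 cannot be increased.

*Proof.* Take $N=I$, and write $U=\eta ex^T$ and $E=T-WA$. By (1), each step changes $|A|^2-2\operatorname{tr}(WB)$ by exactly $(1-2\theta)|BU|^2$.

Given the past and $x$, the error $e$ is Gaussian with identity covariance. Since $B$ has full column rank, each step satisfies $|BU|^2\ge c\eta^2$ with conditional probability at least $\frac12$. By the Azuma–Hoeffding inequality, at least $k/4$ of the first $k$ steps do so, except with probability $e^{-k/8}$. On that event,

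$$\|A_k\|^2+\|W_kB\|\ge c\eta^2k-C. \tag{19}$$

At step $k$, consider the operator $\mathcal LM=WBM+MA^TA$. The matrix $A-A_0$ has rank at most $n<d$, so some unit vector $\zeta$ satisfies $A\zeta=A_0\zeta$. For any vector $u$,

$$\mathcal L(u\zeta^T)\,\zeta=WBu+|A_0\zeta|^2u.$$

Hence $\|WB\|\le\|\mathcal L\|+\|A_0\|^2$. Also $\|A\|^2\le\|\mathcal L\|+\|WB\|$. With (19), these give $\|\mathcal L\|\ge c\eta^2k$ once $\eta^2k\ge C$.

Now condition on the first $k$ examples. The next matrix $U=\eta(Ex+\xi)x^T$ is a homogeneous quadratic in the fresh Gaussian vector $(x,\xi)$. So the entries of $T-W_{k+1}A_{k+1}$ are polynomials of degree at most six, and their part of degree two is

$$-\eta\,\mathcal L(Exx^T+\xi x^T).$$

Some entry therefore contains a monomial $\xi_ix_j$ whose coefficient has magnitude at least $c\eta\|\mathcal L\|\ge c\eta^3k$. All norms on polynomials of degree at most six in $n+d$ variables are equivalent, so this entry has $L^2$ norm at least $c\eta^3k$. Applying the Carbery–Wright inequality to it completes the proof. ∎
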